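# Tight Worst-Case Guarantees on the Win Rate vs KL Tradeoff of Best-of-n

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$n$ sampling is widely regarded as nearly optimal in its tradeoff between win rate and KL divergence from the reference policy. We determine how far this holds for discrete models when, as in practice, both quantities are averaged over prompts. We prove that best-of-$n$ always obtains at least half of the largest win rate gain available at its KL divergence, and that one half is tight. It can win $75\%$ of comparisons where threshold rejection sampling wins almost all of them at a smaller divergence. At equal win rate, its divergence exceeds the optimum by a worst-case factor of $(1+o(1))\log n/\log\log n$. We then show that a random number of samples raises the guarantee from $1/2$ to $1-1/e$, and that no prompt-independent rule based on ranking the samples does better. Finally, we disprove the upper bound on the tradeoff curve conjectured by Beirami et al.

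## 1. Introduction

An alignment method modifies a reference model $\pi_{\rm ref}$ so that its responses score higher under a reward $r$. Methods are usually compared by plotting win rate or reward against KL divergence from $\pi_{\rm ref}$, each averaged over a prompt distribution $\mu$. Best-of-$n$, which returns the highest scoring of $n$ reference samples, does very well in such plots (Stiennon et al., 2020; Gao et al., 2023).

Several results explain this success. Gui et al. (2024) showed that when the reward distribution has no atoms, best-of-$n$ is within one percentage point of the optimal win rate at the same divergence. Khalaf et al. (2025) nearly match the optimal tilted policy with a Poisson number of samples. Yang et al. (2024) proved asymptotic optimality for memoryless models with additive rewards, and Mroueh (2024) bounded the reward attainable at a given divergence. Huang et al. (2025) and Sriraman & Block (2026) study a different notion of optimality, involving reward model error and coverage. Snell et al. (2024) study how to divide compute among prompts.

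**Discrete models.** Beirami et al. (2025) showed that atoms matter. For the best-of-$n$ policy $\pi^{(n)}$, the familiar expressions
$$\widetilde{\rm KL}_n:=\log n-\frac{n-1}{n}\qquad\text{and}\qquad \frac n{n+1}$$
are only upper bounds on the divergence and the win rate. They are accurate to within $2n(n-1)\delta$ and $(n-1)\delta/2$ when no outcome has probability above $\delta$. On the evidence of single-prompt examples, the same paper finds best-of-$n$ almost optimal. It also finds it better than *rewind-and-repeat*, which resamples until the reward reaches a threshold.

Without atoms, all prompts look alike once rewards are replaced by ranks. With atoms they differ, and a KL budget has to be divided among them. Best-of-$n$ can divide it badly.

**Example 1.** With probability $0.6$ the prompt has $10^9$ equally likely responses with distinct rewards, of which the top tenth have nonnegative reward. With probability $0.4$ it is a pass/fail problem with rewards $\pm1$ and pass rate $1/2000$. Rewind-and-repeat with threshold $0$ beats best-of-$1000$ on every count:

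| Policy | KL divergence | Win rate | Mean samples |
|---|---|---|---|
| Best-of-$1000$ | 4.47 | 87.8% | 1000 |
| Rewind-and-repeat | 4.42 | 97.0% | 806 |

In this example best-of-$n$ behaves like a buyer who posts one price, $\log n$ nats, to every prompt. It overpays on prompts that could be won cheaply and often misses those that cost slightly more. In the rest of the paper we find the worst case of this effect.

The constants $1/2$ and $1-1/e$ also arise in budget-feasible procurement (Anari et al., 2014). We borrow our mixing density and the shape of our hardest prompt distribution from that setting. The density also appears in the analysis of first-price auctions (Syrgkanis & Tardos, 2013). The analogy is accurate only to leading order in $\log n$. Our main tool, Theorem 2.2, is an inequality that makes both guarantees hold for every model with no error term.

## 2. Basic Inequalities for Best-of-n

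Following Beirami et al. (2025), we assume that each prompt has finitely many outcomes, with distinct rewards. Ties broken at random are covered by merging outcomes of equal reward. Merging preserves all win rates and the divergence of best-of-$n$, and it cannot increase the divergence of a competing policy.

Fix a prompt. List its outcomes $1,\dots,m$ by increasing reward, with reference probabilities $p_i>0$. Put
$$F_0:=0,\qquad F_i:=p_1+\dots+p_i,\qquad s_i:=F_{i-1}+F_i-1\in(-1,1).$$
Thus $s_i$ is the probability that outcome $i$ beats a reference sample, minus the probability that it loses. For a policy $\pi$, let $\mathcal W(\pi)$ be its win rate against $\pi_{\rm ref}$, with a draw counted as half a win. Define its *gain* and its divergence by
$$G(\pi):=2\mathcal W(\pi)-1=\sum_i\pi_is_i,\qquad D(\pi):=\sum_i\pi_i\log\frac{\pi_i}{p_i}.$$
A superscript $\mu$ denotes the average over prompts. An *instance* is a triple $(\mu,\pi_{\rm ref},r)$. We consider only policies of finite divergence.

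The Gibbs variational inequality states that $E_\pi\varphi\le D(\pi)+\log E_{\pi_{\rm ref}}e^{\varphi}$ for every function $\varphi$. In particular,
$$\gamma G(\pi)-D(\pi)\le\Lambda(\gamma):=\log\sum_ip_ie^{\gamma s_i},\tag{1}$$
with equality for the win rate optimal policy $\pi_i\propto p_ie^{\gamma s_i}$.

A *rank rule* is a nondecreasing function $R:[0,1]\to[0,1]$ with $R(0)=0$ and $R(1)=1$, shared by all prompts. It induces the policy $\pi_i=R(F_i)-R(F_{i-1})$. By summation by parts, its gain is
$$s_m-\sum_{i<m}R(F_i)(p_i+p_{i+1}).\tag{2}$$
Best-of-$n$ is the rank rule $R(u)=u^n$ (Beirami et al., 2025, Lemma 2.3). Best-of-$N$ with an independent random $N$ is therefore $R(u)=E[u^N]$.

We write $\sigma_\gamma$ for best-of-$N$ with $N$ geometric on $\{1,2,\dots\}$ of mean $e^\gamma$. Its rank rule is the transformation of Marshall & Olkin (1997),
$$R_\gamma(u)=\frac{ue^{-\gamma}}{1-u+ue^{-\gamma}}.$$

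Our first result bounds the divergence paid per unit of gain. Proofs not given in the text are in Appendix A.

**Lemma 2.1.** *Let $H_k:=\sum_{j\le k}1/j$. For every prompt, every $n\ge2$ and every $\gamma\ge0$,*
$$D(\pi^{(n)})\le H_{n-1}\,G(\pi^{(n)}),\qquad D(\sigma_\gamma)\le\gamma\,G(\sigma_\gamma).$$

The next result compares best-of-$N$ with the optimal policy.

**Theorem 2.2.** *For every prompt and every $\gamma>0$,*
$$\Lambda(\gamma)\le\int_0^\gamma G(\sigma_t)\,dt,$$
*with equality if there are at most two outcomes.*

**Corollary 2.3.** *For $n\ge2$, let $\gamma_n>0$ solve $(e^{\gamma_n}-1)/\gamma_n=n$. Then $\Lambda(\gamma_n)\le\gamma_nG(\pi^{(n)})$.*

*Proof.* The average of $\sigma_t$ over $t\in[0,\gamma_n]$ is a best-of-$N$ policy with $E[N]=n$. By Theorem 2.2 its gain is at least $\Lambda(\gamma_n)/\gamma_n$. Jensen's inequality gives $E[u^N]\ge u^n$, so by (2) its gain is at most $G(\pi^{(n)})$. ∎

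## 3. Relations Between Best-of-n and the Optimal Win Rate

We now bound the gap between best-of-$n$ and an arbitrary policy with the same KL budget. The competing policy may depend on the instance in any way.

### 3.1. Upper Bounds on the Gap

**Theorem 3.1.** *For every instance, every $n\ge2$ and every policy $\pi$,*
$$G^\mu(\pi)\le G^\mu(\pi^{(n)})+\frac{D^\mu(\pi)}{\gamma_n}.$$
*For no $n$ can $\gamma_n$ be replaced by a larger number.*

*Proof.* Combine (1) with Corollary 2.3 and average over prompts.

Suppose the inequality holds with $\gamma$ in place of $\gamma_n$. The equality case of (1) then gives $\Lambda(\gamma)\le\gamma G(\pi^{(n)})$ on every prompt. For $p=(1-q,q)$ and $q\to0$, we have $\Lambda(\gamma)=q(e^\gamma-1-\gamma)+O(q^2)$ and $G(\pi^{(n)})=(n-1)q+O(q^2)$. Hence $e^\gamma-1\le n\gamma$, that is, $\gamma\le\gamma_n$. ∎

**Corollary 3.2.** *If $D^\mu(\pi)\le D^\mu(\pi^{(n)})$, then*
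$$G^\mu(\pi^{(n)})\ge\tfrac12G^\mu(\pi)\qquad\text{and}\qquad \mathcal W^\mu(\pi)-\mathcal W^\mu(\pi^{(n)})\le\tfrac14 .$$

*Proof.* Let $H=H_{n-1}$. Convexity of $1/t$ gives $H\le\int_{1/2}^{n-1/2}dt/t=\log(2n-1)$. Convexity of $e^t$ then gives $(e^H-1)/H\le(1+e^H)/2\le n$, so $H\le\gamma_n$. The first claim follows from Theorem 3.1 and Lemma 2.1. The second follows from the first because $G^\mu(\pi)\le1$. ∎

The factor improves if the competitor cannot move divergence between prompts, or if its sampling cost is limited. For the latter, consider a procedure that draws at most $\kappa n$ reference samples in expectation on each prompt and returns one of them. By Wald's identity it satisfies $\pi\le\kappa n\,\pi_{\rm ref}$ pointwise.

**Theorem 3.3.** *The following hold as $n\to\infty$, uniformly over instances and policies.*

*(a) On a single prompt, $D(\pi)\le D(\pi^{(n)})$ implies*
$$G(\pi)\le\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)G(\pi^{(n)}).$$

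*(b) Fix $\kappa>0$. If $D^\mu(\pi)\le D^\mu(\pi^{(n)})$ and $\pi\le\kappa n\,\pi_{\rm ref}$, then*
$$G^\mu(\pi)\le\big(1+e^{-1/\kappa}+o(1)\big)\,G^\mu(\pi^{(n)}).$$

Part (a) extends the near-optimality found by Gui et al. (2024) to all discrete models, for large $n$. The losses exhibited below therefore come from the division of the budget among prompts.

### 3.2. Lower Bounds on the Gap

Two prompts and a single reward threshold show that Corollary 3.2 and Theorem 3.3(b) are tight.

**Theorem 3.4.** *Fix $\varepsilon,\kappa>0$ and let $n$ be large. For each of the following statements, there are a two-prompt instance and a rewind-and-repeat policy $\pi$ with $G^\mu(\pi)\ge1-\varepsilon$ for which it holds.*

*(a) $\mathcal W^\mu(\pi^{(k)})\le\frac34+\varepsilon$ for all $k\le n$, and $D^\mu(\pi^{(k)})>D^\mu(\pi)$ for all $k\ge n$.*

*(b) On each prompt $\pi$ draws at most $\kappa n$ samples in expectation, $D^\mu(\pi)<D^\mu(\pi^{(n)})$, and*
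$$G^\mu(\pi^{(n)})\le\frac1{1+e^{-1/\kappa}}+\varepsilon .$$

By (a), tuning $n$ to the instance does not help. By (b), the worst-case ratio of gains tends to $1+1/e$ when the competitor is held to both the divergence and the per-prompt sampling cost of best-of-$n$.

## 4. KL Divergence at a Given Win Rate

The gap can also be measured along the KL axis. There the worst-case ratio is unbounded, and we determine it to first order.

**Theorem 4.1.** *(a) As $n\to\infty$, uniformly over instances, $\mathcal W^\mu(\pi)\ge\mathcal W^\mu(\pi^{(n)})$ implies*
$$D^\mu(\pi^{(n)})\le(1+o(1))\frac{\log n}{\log\log n}\,D^\mu(\pi).$$

*(b) For every $n>e^8$ there are a two-prompt instance and a rewind-and-repeat policy $\pi$ with $\mathcal W^\mu(\pi)\ge\mathcal W^\mu(\pi^{(n)})$ and*
$$D^\mu(\pi)\le\log\log n+8,\qquad D^\mu(\pi^{(n)})\ge\log n-10 .$$
*The policy $\pi$ draws at most $\log n+8n/\log n$ samples on average.*

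So best-of-$n$ can spend exponentially more divergence than a cheaper policy that wins at least as often.

## 5. Rank Rules Beyond Best-of-n

Consider any procedure that ignores the prompt, sees only the ranking of its samples (with ties broken at random), and returns one of them. It may stop adaptively, and it need not return the best sample. Represent the samples as quantiles of independent uniform variables. The law of the selected uniform variable does not depend on the prompt, so the procedure is a rank rule. We now find the best guarantee that rank rules can offer.

For $\lambda\ge0$, define the policy $\bar\sigma_\lambda$ as follows:

1. Draw $U$ uniformly from $[0,1]$ and set $\gamma=\lambda(1-e^{-U})$.
2. Draw $N$ from the geometric distribution with mean $e^\gamma$.
3. Return the best of $N$ reference samples.

**Theorem 5.1.** *On every instance, if $D^\mu(\pi)\le D^\mu(\bar\sigma_\lambda)$, then*
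$$G^\mu(\bar\sigma_\lambda)\ge(1-1/e)\,G^\mu(\pi).\tag{3}$$
*Moreover, for every policy $\pi$ there is a $\lambda$ that satisfies both (3) and $D^\mu(\bar\sigma_\lambda)\le D^\mu(\pi)$.*

*Proof.* Let $\rho=1-1/e$. The first claim is trivial for $\lambda=0$. For $\lambda>0$, the variable $\gamma$ has density $1/(\lambda-\gamma)$ on $[0,\rho\lambda]$. Apply convexity of $D$, Lemma 2.1, Theorem 2.2 and (1), in that order:
$$
\begin{aligned}
\lambda G(\bar\sigma_\lambda)-D(\bar\sigma_\lambda)
&\ge\int_0^{\rho\lambda}\frac{\lambda G(\sigma_\gamma)-D(\sigma_\gamma)}{\lambda-\gamma}\,d\gamma
\ \ge\int_0^{\rho\lambda}G(\sigma_\gamma)\,d\gamma\\
&\ge\Lambda(\rho\lambda)\ \ge\ \rho\lambda G(\pi)-D(\pi).
\end{aligned}
$$
Averaging over prompts proves the first claim.

For the second claim, take $\lambda=0$ if $G^\mu(\pi)\le0$. Otherwise consider the map $\lambda\mapsto D^\mu(\bar\sigma_\lambda)$. It vanishes at $0$, and it is continuous by dominated convergence, since $D(\bar\sigma_\lambda)\le\lambda$. If it takes the value $D^\mu(\pi)$, the first claim applies there. If not, it stays below that value. As $\lambda\to\infty$ we have $N\to\infty$ in probability, so $G^\mu(\bar\sigma_\lambda)\to E_\mu[s_m]\ge G^\mu(\pi)>0$. Any large $\lambda$ then works. ∎

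**Theorem 5.2.** *For every $\varepsilon>0$ there are an instance with finitely many prompts and a rewind-and-repeat policy $\pi$ with $G^\mu(\pi)\ge1-\varepsilon$, such that every rank rule of average divergence at most $D^\mu(\pi)$ has average gain at most $1-1/e+\varepsilon$.*

Thus even a rank rule designed for the instance can be limited to a win rate of about $1-\frac1{2e}\approx81.6\%$, at a budget that suffices to win almost always.

## 6. The Conjectured Tradeoff Curve

The examples so far place best-of-$n$ below the optimal curve. Beirami et al. (2025, Conjecture 7.2) proposed that it also never lies above its own atomless curve. Since the function $\ell$ below is increasing on $[\frac12,1)$, their conjecture says that on every prompt
$$D(\pi^{(n)})\ge\ell\big(\mathcal W(\pi^{(n)})\big),\qquad \ell(\tau):=\log\frac\tau{1-\tau}+\frac1\tau-2.\tag{4}$$

**Theorem 6.1.** *For every $n\ge2$ there is a finite reference policy that violates (4).*

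*Proof.* Give the worst outcome probability $q$, and split the remaining mass into $M$ equal outcomes. As $M\to\infty$,
$$
\begin{aligned}
D(\pi^{(n)})&\to q^n\log q^{n-1}+\int_q^1nu^{n-1}\log(nu^{n-1})\,du=(1-q^n)\,\widetilde{\rm KL}_n,\\
\mathcal W(\pi^{(n)})&\to\frac{q^{n+1}}2+\int_q^1nu^n\,du=\frac n{n+1}-\frac{n-1}{2(n+1)}\,q^{n+1}.
\end{aligned}
$$
The function $\ell$ is smooth and $\ell(\frac n{n+1})=\widetilde{\rm KL}_n>0$. Hence the limit of $D-\ell(\mathcal W)$ is $-q^n\widetilde{\rm KL}_n+O(q^{n+1})$, which is negative for small $q$. Fix such a $q$ and take $M$ large. ∎

**Example 2.** For $p=(2,1,1,1,1)/6$ we get $\pi^{(2)}=(4,5,7,9,11)/36$. Its win rate is $71/108$ and its divergence is $0.1691\ldots$, whereas $\ell(71/108)=0.1728\ldots$.

## 7. Conclusion

For prompt-averaged tradeoffs on discrete models, best-of-$n$ is guaranteed half of the optimal gain and no more (Corollary 3.2, Theorem 3.4). Its worst-case excess divergence is a factor of $(1+o(1))\log n/\log\log n$ (Theorem 4.1). The best guarantee for rank rules is $1-1/e$, and a random sample size attains it (Theorems 5.1 and 5.2). Doing better requires other information, such as the prompt, the reward values or the occurrence of ties.

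Our examples approach these constants as the budget grows, although Example 1 shows a large gap at $n=1000$. We have not optimized the sampling cost of $\bar\sigma_\lambda$.

## Impact Statement

Best-of-$n$ curves are sometimes used as a stand-in for the optimal tradeoff. Our results show that this can mislead on benchmarks that mix finely graded tasks with pass/fail tasks. All win rates here are judged by the reward itself, so the guarantees do not address reward misspecification.

## A. Proofs of the Main Results

### A.1. Proofs of Section 2

Let $\psi_\gamma(u):=-\log(1-u+ue^{-\gamma})$. This function is convex in $u$, with $\psi_\gamma(0)=0$ and $\psi_\gamma(1)=\gamma$. Differentiating in $\gamma$ shows that $\psi_\gamma(u)=\int_0^\gamma R_t(u)\,dt$.

*Proof of Lemma 2.1.* It suffices to bound the log-likelihood ratios at outcome $i$ by $H_{n-1}s_i$ and $\gamma s_i$, respectively.

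For best-of-$n$, write $s=s_i$. The ratio $f_i:=\pi^{(n)}_i/p_i$ is the average of $nu^{n-1}$ over $[F_{i-1},F_i]$, an interval centered at $(1+s)/2$. The integrand is convex, so widening the interval about its center cannot decrease the average. If $s\le0$, widening to $[0,1+s]$ gives
$$f_i\le(1+s)^{n-1}\le e^{(n-1)s}\le e^{H_{n-1}s}.$$
If $s>0$, widening to $[s,1]$ gives
$$f_i\le\sum_{j=0}^{n-1}s^j\le\exp\Big(\sum_{j=1}^{n-1}\frac{s^j}j\Big)\le e^{H_{n-1}s}.$$
The middle step holds because the power series of the exponential has nonnegative coefficients and agrees with that of $1/(1-s)$ through degree $n-1$.

For $\sigma_\gamma$, a direct computation and the bound $\psi_\gamma(u)\le\gamma u$ give
$$\log\frac{R_\gamma(F_i)-R_\gamma(F_{i-1})}{p_i}=\psi_\gamma(F_{i-1})+\psi_\gamma(F_i)-\gamma\le\gamma s_i .\qquad∎$$

Theorem 2.2 reduces to the case of three outcomes, which needs two lemmas. For $w\ge1$ and $0<\theta\le1$, let $T_\theta(w):=1+(w^\theta-1)/\theta$.

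**Lemma A.1.** *If $0<c<\beta<1$ and $w\ge1$, then $T_\beta(T_c(w))\le T_c(T_\beta(w))$.*

*Proof.* Since $T_\theta(w)=1+\int_0^{\log w}e^{\theta t}dt$, the map $\theta\mapsto\log T_\theta(w)$ is convex. Also $T_1(w)=w$. Comparing the slopes of the chords over $[\beta,1]$ and $[c,1]$ gives
$$\big(w/T_\beta(w)\big)^{1-c}\ge\big(w/T_c(w)\big)^{1-\beta}.$$
After multiplication by $w^{\beta+c-2}$, this reads $(T_c\circ T_\beta)'(w)\ge(T_\beta\circ T_c)'(w)$. Both compositions equal $1$ at $w=1$. ∎

**Lemma A.2.** *Let $a,b,c>0$ with $a+b+c=1$. For $u>0$ and $v\ge1$,*
$$au^{1-c}+b+cv^{1-a}\le(1-a+au)^{1-c}(1-c+cv)^{1-a}.$$

*Proof.* Let $\beta=1-a\in(c,1)$ and $w=(1-c+cv)^{1/c}\ge1$, so that $T_c(w)=v$. By Lemma A.1,
$$b+cv^\beta=\beta\big(1-c+cT_\beta(v)\big)\le\beta\big(1-c+cT_c(T_\beta(w))\big)=\beta\,T_\beta(w)^c.$$
Hölder's inequality with weights $(a,\beta)$ gives
$$au^{1-c}+\beta\,T_\beta(w)^c\le(au+\beta)^{1-c}\big(a+\beta T_\beta(w)\big)^c.$$
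Finally, $a+\beta T_\beta(w)=w^\beta$ and $w^{\beta c}=(1-c+cv)^\beta$. ∎

*Proof of Theorem 2.2.* Fix $\gamma$ and write $\psi=\psi_\gamma$. For a partition $P=\{0=F_0<\dots<F_m=1\}$, define
$$Z(P):=\sum_ip_ie^{\gamma s_i},$$
$$\Gamma(P):=\sum_i\big(\psi(F_i)-\psi(F_{i-1})\big)s_i=\gamma s_m-\sum_{i<m}\psi(F_i)(p_i+p_{i+1}).$$
Then $\Gamma(P)=\int_0^\gamma G(\sigma_t)\,dt$, so we must show that $Z(P)\le e^{\Gamma(P)}$.

*At most two cells.* For $m=1$ both sides equal $1$. For $m=2$ both equal $e^{\gamma s_2}(p_2+p_1e^{-\gamma})$.

*Three cells.* With $p=(a,b,c)$,
$$
\begin{aligned}
e^{-\gamma s_2}Z(P)&=ae^{-\gamma(1-c)}+b+ce^{\gamma(1-a)},\\
e^{-\gamma s_2}e^{\Gamma(P)}&=(1-a+ae^{-\gamma})^{1-c}(1-c+ce^{\gamma})^{1-a}.
\end{aligned}
$$
The claim is Lemma A.2 with $u=e^{-\gamma}$ and $v=e^\gamma$.

*More cells.* First note that refining a partition never decreases $\Gamma$. Indeed, splitting a cell $[x,z]$ at $y$ changes $\Gamma$ by
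$$(y-x)\big(\psi(z)-\psi(y)\big)-(z-y)\big(\psi(y)-\psi(x)\big),$$
which is nonnegative by convexity.

We now use induction on $m\ge4$. Let $P'=P\setminus\{F_1\}$, $Q=\{0,F_1,F_2,1\}$ and $Q'=\{0,F_2,1\}$. In the defining sums of $Z$ and $\Gamma$, each term depends only on the endpoints of its own cell. Hence
$$Z(P)-Z(P')=Z(Q)-Z(Q'),\qquad \Gamma(P)-\Gamma(P')=\Gamma(Q)-\Gamma(Q')=:\delta\ge0 .$$
Apply the induction hypothesis to $P'$, the three-cell inequality to $Q$, and the two-cell equality to $Q'$. Since $P'$ refines $Q'$, we obtain
$$Z(P)\le e^{\Gamma(P')}+e^{\Gamma(Q')}(e^\delta-1)\le e^{\Gamma(P')}e^{\delta}=e^{\Gamma(P)}.\qquad∎$$

### A.2. Proofs of the Upper Bounds in Sections 3 and 4

Write $L=\log n$, $G_n=G(\pi^{(n)})$ and $D_n=D(\pi^{(n)})$. Throughout this subsection $n$ exceeds an absolute constant, and all implied constants are absolute.

Fix a prompt, and let $j$ be the largest outcome with $F_{j-1}<1-L^2/n$. Put
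$$a=F_{j-1},\qquad b=p_j,\qquad c=1-F_j\le L^2/n,\qquad h=1-(1-c)^n.$$
So $a$, $b$ and $c$ are the reference masses below, at and above $j$. The quantity $h$ is the mass that best-of-$n$ puts above $j$.

**Lemma A.3.** *The following hold:*

1. *$a^n\le ae^{-L^2/2}$ and $c\le2hL^2/n$.*
2. *$G_n\ge s_j+hb-2a^n$.*
3. *$\max(a,h)\le2G_n$.*
4. *$D_n\le hL+\log\frac1{1-a}$.*

*Proof.* For item 1, the first bound follows from $a<1-L^2/n$. For the second, $(1-c)^n\le1/(1+nc)$ gives $h\ge nc/(1+L^2)$.

For item 2, every outcome above $j$ has $s_i\ge s_j+b$. The outcomes below $j$ have $s_i\ge s_j-2$, and best-of-$n$ gives them total mass $a^n$.

For item 3, the ratios $f_i=\pi_i^{(n)}/p_i$ are nondecreasing. Hence for every $l$,
$$G_n=\sum_{i<k}p_ip_k(f_k-f_i)\ge\sum_{i\le l<k}p_ip_k(f_k-f_i)=F_l-F_l^n .$$
Taking $l=j-1$ and $l=j$ gives $G_n\ge\max(a-a^n,\,h-c)$. Now use item 1.

For item 4, we always have $f_i\le n$. For $i\le j$, monotonicity gives $f_i\le f_j\le1/(1-a)$. ∎

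*Proof of Theorem 3.3.* Let $\alpha$ be the mass that $\pi$ puts above $j$. Since $1-s_j=b+2c$, we have $G(\pi)\le s_j+\alpha(b+2c)$. Items 1–3 of Lemma A.3 give
$$G(\pi)-G_n\le(\alpha-h)b+2c+2a^n\le(\alpha-h)b+O(G_n/L).\tag{5}$$
Let $z=L-3\log L$. The Gibbs inequality for $\varphi_i=z\,\mathbf 1(i>j)$ gives $z\alpha\le D(\pi)+ce^z\le D(\pi)+2h/L$. Hence
$$\alpha\le D(\pi)/z+O(G_n/L).\tag{6}$$

For part (a), insert item 4 into (6) and use $b\log\frac1{1-a}\le(1-a)\log\frac1{1-a}\le a$. This yields
$$(\alpha-h)b\le h\Big(\frac Lz-1\Big)+\frac az+O(G_n/L)=O\Big(\frac{\log L}L\Big)G_n ,$$
and (5) completes the proof of (a).

For part (b), we have $\alpha\le\kappa nc$. By concavity,
$$h\ge1-e^{-nc}\ge1-e^{-\alpha/\kappa}\ge(1-e^{-1/\kappa})\alpha .$$
So $(\alpha-h)b\le e^{-1/\kappa}\alpha$, and (5) and (6) give
$$G(\pi)\le\big(1+O(1/L)\big)G_n+e^{-1/\kappa}D(\pi)/z .$$
Average over prompts. Then use $D^\mu(\pi)\le H_{n-1}G^\mu(\pi^{(n)})$, which follows from Lemma 2.1, and $H_{n-1}/z\to1$. ∎

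*Proof of Theorem 4.1(a).* Let $\gamma=L/2$ and $\Delta=\gamma G_n-\Lambda(\gamma)$. By (1), any policy with $G^\mu(\pi)\ge G^\mu(\pi^{(n)})$ has $D^\mu(\pi)\ge E_\mu\Delta$. It therefore suffices to prove that, uniformly over prompts,
$$\Delta\ge(1-o(1))\frac{\log L}L\,D_n.\tag{7}$$

Let $Y=\sum_ip_ie^{\gamma(s_i-s_j)}$. Item 2 of Lemma A.3 gives
$$\Delta\ge\gamma hb-La^n-\log Y .$$
The terms of $Y$ above $j$ sum to at most $ce^{\gamma(1+c)}\le2c\sqrt n$. By Jensen's inequality on each cell, the terms below $j$ sum to at most
$$\int_0^ae^{\gamma(2u-1-s_j)}du=e^{-\gamma b}\int_0^ae^{-L(a-u)}du .$$
Therefore
$$Y\le2c\sqrt n+b+e^{-\gamma b}\min(a,1/L).$$

*Case I: $b<2(\log L)/L$.* Then $Y\le4(\log L)/L$, so $\Delta\ge\log L-\log(4\log L)-o(1)$. Since $D_n\le L$, (7) follows.

*Case II: $b\ge2(\log L)/L$.* Then $\gamma b\ge\log L$. Using $b\le1-a$ and item 1,
$$-\log Y\ge1-Y\ge\frac a2-\frac{4hL^2}{\sqrt n},\qquad La^n\le\frac a4 .$$
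Hence $\Delta\ge h(\log L-1)+a/4$. Also $a\le1-1/L$, so convexity of $a\mapsto\log\frac1{1-a}$ gives $\log\frac1{1-a}\le2a\log L$. By item 4,
$$\frac{\log L-1}L\,D_n\le h(\log L-1)+\frac{2a\log^2L}L\le\Delta ,$$
which proves (7). ∎

### A.3. Proofs of the Lower Bounds in Sections 3 and 4

All three constructions use the same two prompts. Let $L=\log n$. Choose the rewards so that exactly the accepted outcomes below are nonnegative, and let $\pi$ be rewind-and-repeat with threshold $0$. If the accepted outcomes have reference mass $y$, then $D(\pi)=\log(1/y)$ and $G(\pi)=1-y$, and the expected number of samples is $1/y$.

The *easy prompt* has probability $1-w$. It has $n$ equally likely outcomes, and $\pi$ accepts the top $\lceil n/L\rceil$. On this prompt $\pi$ draws at most $L$ samples in expectation, and
$$D(\pi)\le\log L,\qquad G(\pi)\ge1-2/L,\qquad D(\pi^{(k)})\ge L-\log4\quad\text{for }k\ge n.$$
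To prove the last bound, let $I$ be the number of outcomes above the one returned by best-of-$k$. Then $P(I\ge i)\le e^{-i}$, so $E[I]\le1$. The entropy of $I$ is at most its cross-entropy against the law $2^{-(i+1)}$, which is at most $\log4$.

The *hard prompt* has probability $w$. Its reference probabilities are $(1-q,q)$, and $\pi$ accepts the better outcome. With $h_k=1-(1-q)^k$,
$$D(\pi)=\log\tfrac1q,\qquad G(\pi)=1-q,$$
$$D(\pi^{(k)})\ge h_k\log\tfrac1q-\log2,\qquad G(\pi^{(k)})=h_k-q.$$

*Proof of Theorem 3.4.* We may assume $\varepsilon<1/2$. In both parts $q\to0$, so $G^\mu(\pi)\to1$.

For (a), take $q=1/(nL)$ and $w=\frac12-\varepsilon$. If $k\le n$, then $h_k\le1/L$. Hence $G^\mu(\pi^{(k)})\le\frac12+\varepsilon+1/L$, which gives the bound on the win rate. If $k\ge n$, then for large $n$
$$D^\mu(\pi^{(k)})\ge(\tfrac12+\varepsilon)(L-\log4)>(\tfrac12-\varepsilon)L+\log L\ge D^\mu(\pi).$$

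For (b), let $\eta=e^{-1/\kappa}$, $q=1/(\kappa n)$ and $w=\frac1{1+\eta}-\varepsilon$. Then $\pi$ draws at most $\kappa n$ samples in expectation on each prompt, and $h_n\to1-\eta$. Therefore
$$D^\mu(\pi)\le(w+o(1))L,\qquad D^\mu(\pi^{(n)})\ge(1-w\eta-o(1))L,$$
$$G^\mu(\pi^{(n)})\le1-w\eta+o(1).$$
The claims follow because $w<1-w\eta=\frac1{1+\eta}+\varepsilon\eta$ and $\eta<1$. ∎

*Proof of Theorem 4.1(b).* Take $q=1/n$ and $w=8/L$. Then
$$1-G^\mu(\pi^{(n)})\ge w(1-1/n)^n\ge w/4=2/L\ge1-G^\mu(\pi).$$
Moreover, $D^\mu(\pi)\le\log L+wL=\log L+8$ and $D^\mu(\pi^{(n)})\ge(1-8/L)(L-\log4)\ge L-10$. The mean number of samples is at most $L+wn$. ∎

### A.4. Proofs of Section 5

*Proof of Theorem 5.2.* Fix an integer $J\ge2$ and a scale $B>0$. For $1\le j\le J$, let
$$d_j=1-e^{-j/J},\qquad Q_j=e^{j/J-1},\qquad u_j=1-e^{-Bd_j}.$$
Set $Q_0=0$ and $u_{J+1}=1$. Note that $Q_J=1$ and
$$Q_j=1/e+d_jQ_j\qquad(1\le j\le J).\tag{8}$$
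Prompt $i\in\{1,\dots,J\}$ has probability $Q_i-Q_{i-1}$. Its cumulative reference probabilities are $0<u_i<u_{i+1}<\dots<u_{J+1}$. Only its worst outcome has negative reward.

On prompt $i$, rewind-and-repeat with threshold $0$ has divergence $Bd_i$ and gain $1-e^{-Bd_i}$. Hence $G^\mu(\pi)\ge1-e^{-Bd_1}$. By (8),
$$\frac{D^\mu(\pi)}B=1-\frac1e\sum_{i=1}^J\frac{Q_i-Q_{i-1}}{Q_i}=1-\frac{1+(J-1)(1-e^{-1/J})}e.\tag{9}$$

Now let $R$ be any rank rule, with policy $\pi_R$. Put $\nu_j=R(u_{j+1})-R(u_j)$, so that $\nu_j\ge0$ and $\sum_j\nu_j\le1$. On prompt $i$ the worst outcome has $s\le0$. For $j\ge i$, the outcome with cell $[u_j,u_{j+1}]$ receives mass $\nu_j$ and has reference probability at most $e^{-Bd_j}$. The entropy of $\pi_R$ is at most $\log(J+1)$. Thus on prompt $i$,
$$G(\pi_R)\le\sum_{j\ge i}\nu_j,\qquad D(\pi_R)\ge B\sum_{j\ge i}\nu_jd_j-\log(J+1).$$
Averaging over $i$ and using (8),
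$$G^\mu(\pi_R)\le\sum_j\nu_jQ_j\le\frac1e+\sum_j\nu_jd_jQ_j\le\frac1e+\frac{D^\mu(\pi_R)+\log(J+1)}B .$$
If $D^\mu(\pi_R)\le D^\mu(\pi)$, then (9) gives
$$G^\mu(\pi_R)\le1-\frac{(J-1)(1-e^{-1/J})}e+\frac{\log(J+1)}B .$$
Since $(J-1)(1-e^{-1/J})\to1$, taking first $J$ and then $B$ large completes the proof. ∎
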